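\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathcal Z}
\newcommand{\RR}{\mathcal R}

\begin{document}

\begin{center}
{\LARGE\bf Stability of Switched Systems in Any Dimension:\\[2mm]
the All-Pole Case with Dominant Real Eigenvalues}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quotation}
\noindent{\bf Abstract.}
We study the system $\dot x=(1-u(t))Ax+u(t)Bx$ in $\R^n$, $n\ge3$, under arbitrary measurable switching. We assume that $A$ has real eigenvalues, that $B-A$ has rank one, and that the characteristic polynomial of $B$ exceeds that of $A$ by a positive constant. This is a chain of $n$ first-order lags closed by a single time-varying gain. The matrix $A$ need not be diagonalizable.

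Suppose that $A$ and $B$ are Hurwitz and that the time constants $T_1\ge\dots\ge T_n$ of $A$ satisfy $T_1>6(T_3+\dots+T_n)$. We prove that the system is asymptotically stable, uniformly in the switching, if and only if $\det(I+e^{tB}e^{sA})>0$ for all $s,t\ge0$. In the marginal case there is a periodic worst-trajectory with two arcs per half turn, as in the plane. If instead $A$ has one zero eigenvalue and $n-1$ negative ones, we characterize uniform stability by a condition on one trajectory of $B$.
\end{quotation}

\noindent{\bf AMS:} 93D20, 93D10, 34D23

\section{Introduction}

Let $A,B$ be real $n\times n$ matrices, and consider
\begin{equation}\label{sys}
\dot x(t)=(1-u(t))Ax(t)+u(t)Bx(t),
\end{equation}
where $u:[0,\infty)\to[0,1]$ is an unknown measurable function.

\begin{definition}
The system \eqref{sys} is {\bf uniformly stable} if there is $C$ such that $|x(t)|\le C|x(0)|$ for all trajectories and all $t\ge0$. It is {\bf GUAS} if the same holds with $Ce^{-\varepsilon t}$ in place of $C$, for some $\varepsilon>0$. It is {\bf unbounded} if some trajectory tends to infinity.
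\end{definition}

For $n=2$ and Hurwitz $A,B$, these properties were characterized by Boscain \cite{Bos} for diagonalizable matrices and by Balde and Boscain \cite{BB} in the remaining cases; see also \cite{BBM}. When an algebraic test does not settle the question, it is settled by a \emph{worst-trajectory}. This trajectory makes half a turn around the origin along one arc of $A$ and one arc of $B$. Its norm is then multiplied by a number $\RR$, and the system is GUAS exactly when $\RR<1$.

For $n=3$ plane topology can still be used, on a sphere. This approach goes back to Barabanov and to Pyatnitskiy and Rapoport \cite{PR}. Chitour, Gaye and Mason \cite{CGM} proved that periodic trajectories of marginally stable irreducible Hurwitz pairs with rank-one difference have two or four arcs. Bochi and Morris \cite{BM} proved that, for $n\le3$, asymptotic stability under periodic switching implies GUAS.

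In higher dimension the general results are negative. The last implication fails for four matrices of size four \cite{Mor}, and uniform stability is undecidable for three matrices of size $94$ \cite{SLL}. So one has to look for classes of pairs to which the planar criterion extends. We consider the following one.

\begin{description}
\item[(H0)] $n\ge3$, the eigenvalues of $A$ are real numbers $-a_1\ge\dots\ge-a_n$, the matrix $B-A$ has rank one, and $\det(sI-B)-\det(sI-A)$ is a constant $k>0$.
\end{description}
Under {\bf (H0)} the system \eqref{sys} is equivalent to
\[
\Big(\frac d{dt}+a_1\Big)\cdots\Big(\frac d{dt}+a_n\Big)y=-k\,u(t)\,y .
\]
Its stability is therefore the absolute stability problem for a plant with real poles and no zeros, with one time-varying nonlinearity in the sector $[0,k]$. For constant gains such loops are the subject of the secant criterion \cite{AS}. For time-varying gains the circle criterion gives a sufficient condition. We obtain a necessary and sufficient one under the hypothesis

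\begin{description}
\item[(H1)] $A$ and $B$ are Hurwitz, and $\displaystyle\frac1{a_1}>6\Big(\frac1{a_3}+\dots+\frac1{a_n}\Big)$.
\end{description}
The constant does not depend on $n$, and $a_2$ may be anywhere between $a_1$ and $a_3$. For instance, $A$ may consist of the $2\times2$ Jordan block of \cite{BB} together with any number of sufficiently fast modes. It may also consist of one slow mode and a Jordan block of size $n-1$.

Theorem \ref{main} says that under {\bf (H0)} and {\bf (H1)} the planar conclusion holds exactly, in every dimension. Theorem \ref{sing} treats the case $a_1=0$, where the criterion is simpler still.

No Poincar\'e--Bendixson argument is available here. We maximize the growth among periodic switching laws producing a given number of half turns, and then prove three facts about a maximizer.
\begin{description}
\item[A.] Each coordinate is log-concave in absolute value between consecutive zeros.
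\item[B.] The switches from $B$ to $A$ occur on the hyperplane $\Z$ where $Ax=Bx$. This is the only step that needs the inequality in {\bf (H1)}.
\item[C.] All the half turns are equal up to scale. This follows by comparing the trajectory with a translate of itself.
\end{description}
The sign properties in Section \ref{s-Z} belong to the theory of monotone cyclic feedback systems \cite{MPS,WM}. The idea of comparing an optimal configuration with its translates is taken from Aubry--Mather theory \cite{Ban}.

Section \ref{s-normal} gives the normal forms and Section \ref{s-main} states the results. Section \ref{s-Z} describes how trajectories cross $\Z$. Section \ref{s-general} introduces the maximizers and proves {\bf A}. Section \ref{s-worst} proves {\bf B}, {\bf C} and the two theorems.

\section{Basic Definitions and Normal Forms}\label{s-normal}

We write $r^\pm=\max(\pm r,0)$. A \emph{hump} of a continuous function is a maximal open interval on which it does not vanish.

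\begin{lemma}\label{normal}
Assume {\bf (H0)}. In suitable linear coordinates \eqref{sys} reads
\begin{equation}\label{nf}
\dot x_1=-a_1x_1-kuy,\qquad \dot x_l=-a_lx_l+x_{l-1}\quad(2\le l\le n),\qquad y:=x_n .
\end{equation}
The same is true, with the same function $y$, when the $a_l$ are listed in any other order. The matrices $A,B$ have no nontrivial common invariant subspace.
\end{lemma}

\begin{proof}
Write $B=A-bc^T$. Since $\det(sI-B)=\det(sI-A)\,(1+c^T(sI-A)^{-1}b)$, we have $c^T(sI-A)^{-1}b=k/\prod(s+a_l)$. This function has degree $n$, so the triple $(A,b,c^T)$ is minimal. Each of the systems \eqref{nf} comes from a realization of the same function in dimension $n$, and minimal realizations are similar. A common invariant subspace either contains $b$ or lies in $\ker c^T$. By minimality it is $\R^n$ or $\{0\}$.
\end{proof}

Thus $a_1,\dots,a_n,k$ are complete invariants of the pair, and
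\[
\Z:=\{x:Ax=Bx\}=\{y=0\}.
\]
The adjoint system of \eqref{nf} is
\[
\dot p_l=a_lp_l-p_{l+1}\quad(l<n),\qquad \dot p_n=a_np_n+kuq,\qquad q:=p_1 .
\]
The function $(p_n,\dots,p_1)(-t)$ solves \eqref{nf} with the $a_l$ in reverse order, switching law $u(-t)$ and output $q(-t)$. We call this correspondence \emph{duality}.

When $a_1<a_2$ we also use a second normal form. For $2\le l\le n$ put
\[
b_l=a_l-a_1,\qquad \tau_l=1/b_l,\qquad \theta_l=\tau_2+\dots+\tau_l,
\]
and let $\theta_1=0$, $\tau=\theta_n$, $\kappa=k/(b_2\cdots b_n)$. The variables $X_l=e^{a_1t}b_2\cdots b_l\,x_l$ satisfy
\begin{equation}\label{nf2}
\dot X_1=-\kappa uY,\qquad \dot X_l=b_l(X_{l-1}-X_l)\quad(2\le l\le n),\qquad Y:=X_n .
\end{equation}

Let $\Phi_u(t)$ be the fundamental matrix of \eqref{sys}, and set
\[
\lambda=\lim_{t\to\infty}\frac1t\log\sup_u\|\Phi_u(t)\| .
\]
The system is GUAS if and only if $\lambda<0$. The spectral radius of $\Phi_u(T)$ is at most $e^{\lambda T}$. We use two known results.
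\begin{description}
\item[(F1)] If $\lambda>0$, some $\Phi_u(T)$ has spectral radius larger than $1$. This is the Berger--Wang theorem \cite{BW}, applied to the bounded set $\{\Phi_u(1)\}$.
\item[(F2)] If $\lambda=0$ and $A,B$ have no nontrivial common invariant subspace, the system is uniformly stable (Barabanov \cite{Bar}; see \cite[Theorem 1]{CGM}).
\end{description}

\section{Main Results}\label{s-main}

Define
\[
\RR=\sup\big(\{0\}\cup\{\mu>0:\ -\mu\text{ is an eigenvalue of }e^{tB}e^{sA}\text{ for some }s,t\ge0\}\big).
\]

\begin{theorem}\label{main}
Assume {\bf (H0)} and {\bf (H1)}.
\begin{enumerate}
\item If $\RR<1$, the system \eqref{sys} is GUAS.
\item If $\RR=1$, it is uniformly stable but not GUAS. Moreover there are $s,t>0$ and $x_0\in\Z\setminus\{0\}$ with $e^{tB}e^{sA}x_0=-x_0$.
\item If $\RR>1$, it is unbounded.
\end{enumerate}
In particular the system is GUAS if and only if
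\begin{equation}\label{det}
\det\big(I+e^{tB}e^{sA}\big)>0\qquad\text{for all }s,t\ge0 .
\end{equation}
\end{theorem}

We call $a_1=0<a_2$ the \emph{singular case}. It describes integral control with a time-varying gain. The system cannot be GUAS, and $e^{sA}$ tends to a rank-one projection $\Pi$ as $s\to\infty$.

\begin{theorem}\label{sing}
Assume {\bf (H0)} and $a_1=0<a_2$. If
\[
\operatorname{Tr}(\Pi e^{tB})\ge-1\qquad\text{for all }t\ge0,
\]
then the system \eqref{sys} is uniformly stable. Otherwise it is unbounded.
\end{theorem}

In both theorems the trajectories that fail to decay can be taken with $u\in\{0,1\}$. So the statements hold for that class of switching laws as well.

\begin{remark}
Constant switching laws do not decide stability in this class. For $(a_1,a_2,a_3)=(0,1,1)$ and $k=2$ one finds
\[
\operatorname{Tr}(\Pi e^{tB})=\tfrac15\big(e^{-2t}+4\cos t-8\sin t\big),
\]
which is below $-1$ at $t=\pi/2$. If $a_1$ is made small and positive, every convex combination of $A$ and $B$ is Hurwitz, while $\RR>1$ by continuity.
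\end{remark}

\begin{remark}
Theorem \ref{sing} is an analogue, for equations of any order, of the $3/2$ theorem of Myshkis and Yorke \cite{Yor}. If the lags in \eqref{nf2} are replaced by a pure delay $\tau$, the corresponding condition is $\kappa\tau\le3/2$.
\end{remark}

\begin{remark}
We do not know whether the inequality in {\bf (H1)} can be dropped. In particular, the case in which $A$ is a single Jordan block of size $n\ge3$ is not covered.
\end{remark}

\section{The set where the two vector fields coincide}\label{s-Z}

In this section and the next, $A$ and $B$ are Hurwitz and in the form \eqref{nf}, with the $a_l$ in arbitrary order. Each statement therefore has a dual version.

Let $Q$ be the closed cone of vectors whose coordinates change sign at most once, zeros being ignored.

\begin{lemma}\label{cone}
\begin{enumerate}
\item[(i)] $Q$ is forward invariant.
\item[(ii)] Let $x\ne0$ be a trajectory lying in $Q$ for all $t\in\R$. Then the zeros of $y$ are simple, and at each of them $x_l\dot y\ge0$ for all $l$.
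\item[(iii)] There are $C,\varepsilon>0$ such that $|x(t)|\le Ce^{-\varepsilon(t-s)}|x(s)|$ whenever $y$ does not change sign on $[s,t]$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For $1\le l\le n$ let $Q_l=\{x_1,\dots,x_{l-1}\le0\le x_l,\dots,x_n\}$, and put $Q_{l+n}=-Q_l$. These orthants cover $Q$. In $Q_l$ each coordinate other than $x_l$ is driven by a term of its own sign. So a trajectory stays in $Q_l$ until $x_l$ vanishes, and at that moment it belongs to $Q_{l+1}$. For a nonzero trajectory these moments cannot accumulate, because $Q_l\cap Q_{l+n}=\{0\}$.

(ii) Suppose $x_n(t)=x_{n-1}(t)=0$, and let $x_l(t)$ be the last nonzero coordinate. Then $x_{l+i}(s)\sim x_l(t)(s-t)^i/i!$ as $s\to t$. Hence $x_l,x_{l+1},x_{l+2}$ alternate in sign just before $t$, which is impossible in $Q$. So $\dot y=x_{n-1}\ne0$ at a zero of $y$. Just before such a zero, the only sign change is between $x_{n-1}$ and $x_n$. This gives the second assertion.

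(iii) Say $y\ge0$. Since $e^{rA}$ has nonnegative entries, $x(r)\le e^{(r-s)A}x(s)$ componentwise on $[s,t]$. So $y$ decays exponentially. By variation of constants, so does $x$.
\end{proof}

Let $x,\hat x$ be trajectories with switching laws $u,\hat u$. Put $w_{ij}=x_i\hat x_j-x_j\hat x_i$ for $i\le j$, and $\gamma=\min(u,\hat u)$. Differentiation gives, for $i<j$,
\begin{equation}\label{wedge}
\begin{aligned}
\dot w_{ij}&=-(a_i+a_j)w_{ij}+w_{i-1,j}+w_{i,j-1}\qquad(i\ge2),\\
\dot w_{1j}&=-(a_1+a_j)w_{1j}+w_{1,j-1}+k\gamma\,w_{jn}+h_j,
\end{aligned}
\end{equation}
where
\[
h_j=k(\hat u-\gamma)\,\hat y\,x_j-k(u-\gamma)\,y\,\hat x_j .
\]
The homogeneous part of \eqref{wedge} has nonnegative off-diagonal coefficients, nondecreasing in $\gamma$. Its transition matrix $\Psi_\gamma(t,s)$ is the second exterior power of the transition matrix of \eqref{nf} with law $\gamma$. Therefore, entrywise and for $t\ge s$,
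\begin{equation}\label{compound}
0\le\Lambda^2e^{(t-s)A}\le\Psi_\gamma(t,s)\le\Lambda^2e^{(t-s)B}.
\end{equation}

\begin{lemma}\label{dominant}
The matrix $\Phi_u(T)$, $T>0$, has at most one eigenvalue of modulus $\ge1$, counted with multiplicity. Suppose that $u$ is $T$-periodic and that $\Phi_u(T)$ has an eigenvalue $\mu$ with $|\mu|>1$. Then $\mu$ is real, and a nonzero trajectory with $x(t+T)=\mu x(t)$ lies in $Q$ for all $t\in\R$. It crosses $\Z$ a finite number $N\ge1$ of times per period, and
\begin{equation}\label{Tbound}
|\mu|\le C^Ne^{-\varepsilon T}.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{compound}, and since $B$ is Hurwitz, $\Lambda^2\Phi_u(T)$ has spectral radius less than $1$. So the product of any two eigenvalues has modulus less than $1$. This proves the first assertion and shows that $\mu$ is real, simple and strictly dominant. For a suitable coordinate vector $e_l\in Q$, the sequence $\mu^{-m}\Phi_u(T)^me_l$ converges to an eigenvector, which thus lies in $Q$. The rest follows from Lemma \ref{cone}.
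\end{proof}

We call $x$ the \emph{dominant trajectory} of $(u,T)$. We denote by $p$ the adjoint solution with $p(t+T)=\mu^{-1}p(t)$ and $p\cdot x=1$. Under duality, $p$ is again a dominant trajectory.

\section{General Stability Conditions}\label{s-general}

\begin{definition}
A \emph{worst-trajectory} is a dominant trajectory which maximizes $|\mu|$ among all dominant trajectories with the same number $N$ of crossings. The period $T$ is free.
\end{definition}

\begin{proposition}\label{pmp}
If $\lambda>0$, a worst-trajectory exists. Along any worst-trajectory, almost everywhere,
\begin{equation}\label{max}
u=1\ \text{ if }qy<0,\qquad u=0\ \text{ if }qy>0,\qquad p\cdot\dot x=0 .
\end{equation}
\end{proposition}

\begin{proof}
By {\bf (F1)} there is a dominant trajectory. Fix its number $N$ and take a maximizing sequence. The periods are bounded by \eqref{Tbound}. They are bounded away from zero because $|\mu|$ is bounded away from $1$. Pass to a subsequence along which the periods converge and the laws converge weakly-$*$. The fundamental matrices then converge uniformly, and so do the suitably normalized dominant trajectories. By Lemma \ref{cone}(ii) crossings of $\Z$ are transversal, so the limit has $N$ crossings. It is a worst-trajectory.

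Transversality also shows that $N$ is unchanged by small perturbations. Hence a worst-trajectory is a local maximum of $|\mu|$ with no constraint on $N$. As $\mu$ is simple, a variation $\Delta(t)$ of the matrix of the system changes $\log|\mu|$ by $\int_0^Tp\cdot\Delta x\,dt$ to first order. Varying $u$ gives the first two conditions in \eqref{max}. Multiplying the matrix by a constant close to $1$ on an interval $J$ amounts to a change of time, so it is admissible too. This gives $\int_Jp\cdot\dot x\,dt=0$ for every $J$.
\end{proof}

Fix a worst-trajectory. Every hump of $y$ meets the set $\{qy<0\}$. Otherwise $u=0$ on the hump, and by Lemma \ref{cone}(ii) $y$ could not return to zero. By duality, every hump of $q$ meets this set too.

A hump of $y$ cannot meet two humps of $q$ of the opposite sign, since $qy$ would be positive on the whole hump of $q$ between them. The same holds with $y$ and $q$ exchanged. We can therefore number the zeros $z_j$ of $y$ and $\sigma_j$ of $q$ increasingly, so that the components of $\{qy<0\}$ are the nonempty intervals
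\[
I_j=(z_{j-1},z_j)\cap(\sigma_{j-1},\sigma_j),\qquad j\in\mathbb Z .
\]
The trajectory follows $B$ on each $I_j$. It follows $A$ on the \emph{gap} between $I_j$ and $I_{j+1}$, whose endpoints are $z_j$ and $\sigma_j$. We call this gap \emph{early} if $\sigma_j<z_j$. Duality preserves this notion.

\begin{lemma}\label{order}
On $(z_{j-1},z_j]$ each $x_l$ has exactly one zero $t_l$, and it is simple. Moreover $t_1\in I_j$ and $t_1<\dots<t_n=z_j$.
\end{lemma}

\begin{proof}
Say $y>0$ on the hump, so $x(z_{j-1})\ge0$. The coordinate $x_1$ must become negative, since otherwise $x$ stays nonnegative and $y(z_j)>0$. Its input $-kuy$ is nonpositive, so it then stays negative up to $z_j$. The same argument on the previous hump gives $x_1(z_{j-1})>0$. The function $e^{a_1t}x_1$ has negative derivative on $I_j$ and is locally constant on the rest of the hump. This proves the assertions on $t_1$.

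Suppose that $x_{l-1}$ is positive before $t_{l-1}$ and negative afterwards. Then $x_l>0$ on $(z_{j-1},t_{l-1}]$, and $e^{a_lt}x_l$ has negative derivative afterwards. If $l<n$, then $x_l$ must become negative, again because $y(z_j)=0$. The lemma follows by induction.
\end{proof}

\begin{proposition}\label{logc}
Along a worst-trajectory, $\rho_l:=\dot x_l/x_l$ is nonincreasing on each hump of $x_l$. If $l\ge2$ and $x_{l-1}x_l>0$ at a time where $\dot x$ is continuous, then $\rho_{l-1}\le\rho_l$ at that time.
\end{proposition}

\begin{proof}
Put $x_0=-kuy$, regard the $I_j$ as its humps, and let $\rho_0=\rho_n$ on them. For $0\le l\le n$ define
\[
D_l=\sup\{\rho_l(t')-\rho_l(t):\ t\le t'\text{ in one hump of }x_l\}.
\]
Clearly $D_0\le D_n$.

Consider a positive hump of $x_l$, $l\ge1$. By Lemma \ref{order}, $x_{l-1}$ is positive on an initial interval $J^+$, negative on a final interval $J^-$, and zero in between. So $\rho_l+a_l=x_{l-1}/x_l$ is first positive, then zero, then negative. It tends to $+\infty$ and $-\infty$ at the two ends of the hump. On $J^\pm$ we have
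\begin{equation}\label{ric}
\dot\rho_l=(\rho_l+a_l)(\rho_{l-1}-\rho_l).
\end{equation}

Let $t<t'$ and $\rho_l(t)<\rho_l(t')$. Then $t,t'$ are both in $J^+$ or both in $J^-$. On $J^+$, by \eqref{ric} and Gronwall's inequality, $\rho_l$ can descend to a value only if $\rho_{l-1}$ goes strictly below that value on the way. Likewise it can rise to a value only if $\rho_{l-1}$ goes strictly above it. Since $\rho_l$ starts from $+\infty$, there are $s<t<s'<t'$ in $J^+$ with
\[
\rho_{l-1}(s)<\rho_l(t),\qquad \rho_{l-1}(s')>\rho_l(t').
\]
On $J^-$ the same argument in reverse time gives these inequalities for some $t<s<t'<s'$. Thus $D_l\le D_{l-1}$, strictly if $D_l$ is positive and attained.

The function $\rho_n$ is periodic and continuous on humps. It is decreasing near their ends, because $\dot y$ is locally Lipschitz and the zeros are simple. So $D_n$ is attained. If it were positive we would have $D_n<D_{n-1}\le D_0\le D_n$. Hence all $D_l$ vanish. The last assertion follows from \eqref{ric}.
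\end{proof}

\section{Construction of the worst-trajectory}\label{s-worst}

\subsection{There are no early gaps}

Assume $a_1<a_2$ and write a worst-trajectory in the form \eqref{nf2}. Put $v_l=\dot X_l$. Then
\begin{equation}\label{v}
v_1=-\kappa uY,\qquad \dot v_l=b_l(v_{l-1}-v_l)\quad(l\ge2),\qquad X_l=Y+\sum_{i>l}\tau_iv_i .
\end{equation}
Up to positive constants and the factor $e^{a_1t}$, the vector $(v_2,\dots,v_n,Y)$ is the state of \eqref{nf} for the order $a_2,\dots,a_n,a_1$. So Lemma \ref{order} and Proposition \ref{logc} apply to it.

We first observe that
\begin{equation}\label{kt}
\kappa\tau\ge1 .
\end{equation}
Indeed $X\to0$ as $t\to-\infty$, and $X_1$ is unbounded. Let $t$ be the first time at which $|X_1|=1$. Then $X_1(t)Y(t)\le0$. Each $X_l$, $l\ge2$, is an average of past values of $X_{l-1}$, and the same holds for the $v_l$. Hence $|Y|\le1$ and $|v_l|\le\kappa$ up to time $t$. Now \eqref{v} gives $1\le|X_1(t)-Y(t)|\le\kappa\tau$.

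The next lemma does not depend on the order of $b_2,\dots,b_n$.

\begin{lemma}\label{hazard}
Let $(\sigma,z)$ be an early gap, $\delta=z-\sigma$, and suppose that $Y<0$ on it. If $2\le l<n$ and $X_l(\sigma)>0$, then
\[
v_l(\sigma)\ge g_lX_l(\sigma),\qquad\text{where}\quad g_l=\frac{\theta_l+\delta}{(\tau+\delta)(\tau-\theta_l)} .
\]
\end{lemma}

\begin{proof}
Let $I$ be the arc of $B$ ending at $\sigma$. On $I$ put $d_i=z-t+\theta_i$ and $r_i=v_i/d_i$. Since $\dot d_i=b_i(d_{i-1}-d_i)$,
\begin{equation}\label{r}
\dot r_i=b_i\frac{d_{i-1}}{d_i}\,(r_{i-1}-r_i)\qquad(i\ge2).
\end{equation}
Also, $r_1(t)$ is $\kappa$ times the mean of $\dot Y$ over $[t,z]$. Let $r^*=\kappa\dot Y(z)>0$.

On the hump of $Y$ ending at $z$, the function $\dot Y=v_n$ is first negative, and then positive and log-concave. For $0<c<\dot Y(z)$, the set where $\dot Y>c$ is therefore an interval ending at $z$. The same then holds for the set where $\int_t^z(\dot Y-c)>0$. So $\min(r_1,r^*)$ is nondecreasing on $I$.

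Suppose $v_i(\sigma)>0$. By Lemma \ref{order}, the functions $v_2,\dots,v_i$ become positive at times $t_2<\dots<t_i$ in $I$ and stay positive until $z$. We claim that on $[t_i,\sigma]$ the function $\min(r_i,r^*)$ is nondecreasing and at most $r_{i-1}$. Assume by induction that $\min(r_{i-1},r^*)$ is nondecreasing. If $r_{i-1}(t)<r^*$, then $r_{i-1}\le r_{i-1}(t)$ on $[t_i,t]$. Since $r_i(t_i)=0$, equation \eqref{r} gives $r_i(t)\le r_{i-1}(t)$. Thus $\min(r_i,r^*)\le r_{i-1}$ throughout. By \eqref{r} again, $\dot r_i\ge0$ wherever $r_i<r^*$. This proves the claim.

Since $X_l(\sigma)>0>Y(\sigma)$, some $v_i(\sigma)$ with $i>l$ is positive. Hence $v_l>0$ on $[\sigma,z]$. By the claim,
\[
\min(r_i(\sigma),r^*)\le r_l(\sigma)\qquad\text{for all }i>l .
\]
There are two cases.

If $r_i(\sigma)\le r_l(\sigma)$ for all $i>l$, then \eqref{v} gives
\begin{equation}\label{goal}
X_l(\sigma)\le(\tau-\theta_l)(\tau+\delta)\,r_l(\sigma).
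\end{equation}

Otherwise $r_i(\sigma)>r_l(\sigma)\ge r^*$ for some $i$. By \eqref{r}, $r_1$ exceeds $r^*$ somewhere, so $v_n$ exceeds $v_n(z)$ earlier on the same hump. Log-concavity gives $\dot v_n(z)<0$. By the last assertion of Proposition \ref{logc}, $\dot v_i(z)<0$ for all $i\ge2$, and so $v_2(z)<\dots<v_n(z)$. Therefore
\[
X_l(\sigma)\le X_l(z)\le(\tau-\theta_l)\,v_n(z)=(\tau-\theta_l)\,r^*/\kappa .
\]
By \eqref{kt}, inequality \eqref{goal} holds in this case too. It is the desired estimate, because $v_l(\sigma)=(\theta_l+\delta)r_l(\sigma)$.
\end{proof}

\begin{proposition}\label{early}
Assume {\bf (H0)}, {\bf (H1)} and $a_1<a_2$. Then a worst-trajectory has no early gap.
\end{proposition}

\begin{proof}
Suppose $(\sigma,z)$ is an early gap of length $\delta$. Changing signs if necessary, we may assume that $Y$ and $q$ are negative on it. Let $p$ now denote the adjoint vector in the coordinates \eqref{nf2}, and let $A_0$ be the matrix of \eqref{nf2} for $u=0$. In these coordinates \eqref{max} reads $p\cdot\dot X=a_1$. Thus, at time $\sigma$,
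\begin{equation}\label{H}
p_1=0,\qquad p\cdot X=1,\qquad p\cdot A_0X=a_1 .
\end{equation}

{\bf Step 1: an estimate for $p(\sigma)$.}
Put $P_l=p_1+\dots+p_l$. The adjoint equations are
\[
-\dot P_n=-\kappa uP_1,\qquad -\dot P_l=b_{l+1}(P_{l+1}-P_l)=b_{l+1}p_{l+1}\quad(l<n).
\]
So $(P_n,\dots,P_1)(-t)$ is the dual trajectory in the form \eqref{nf2}, with rates $b_n,\dots,b_2$. By Lemma \ref{order}, $p_2(\sigma),\dots,p_n(\sigma)>0$. The function $P_n$ is a positive constant on the gap.

Set $s_l=\theta_l/\tau$. Apply Lemma \ref{hazard} to the dual trajectory, whose gap starts at the original time $z$, and use $(\tau-\theta_l+\delta)/(\tau+\delta)\ge1-s_l$. For $2\le l<n$ with $P_l(z)>0$ we get
\[
P_{l+1}(z)\ge P_l(z)\Big(1+(s_{l+1}-s_l)\frac{1-s_l}{s_l}\Big).
\]
The function $G(s)=se^{1-s}$ is increasing and concave on $[0,1]$, with $G'/G=(1-s)/s$ and $G(1)=1$. So the last factor is at least $G(s_{l+1})/G(s_l)$. Since $P_1(z)<0$, we conclude that
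\[
P_l^+(z)\le G(s_l)P_n\qquad(1\le l\le n).
\]

On the gap, $-\tau_{l+1}\frac d{dt}P_l^+\le P_{l+1}^+-P_l^+$. Summing over $l<n$ and integrating,
\[
\sum_{l<n}\tau_{l+1}P_l(\sigma)\le\sum_{l<n}\tau_{l+1}P_l^+(z)+\delta P_n .
\]
Define
\[
\bar\theta=\frac1{P_n}\sum_l\theta_lp_l(\sigma)=\sum_{l<n}\tau_{l+1}\Big(1-\frac{P_l(\sigma)}{P_n}\Big)\ge0 .
\]
Then
\[
\bar\theta+\delta\ge\sum_{l<n}\tau_{l+1}(1-G(s_l))\ge\tau\int_0^1(1-G)=(3-e)\tau>\frac\tau4 ,
\]
and consequently
\begin{equation}\label{fifth}
\frac{\bar\theta+\delta}{\tau+\delta}\ge\frac{\bar\theta+\delta}{\tau+\bar\theta+\delta}>\frac15 .
\end{equation}

{\bf Step 2: comparison of $X(\sigma)$ with a model vector.}
From now on everything is evaluated at $\sigma$. Let $\nu_l=(A_0^Tp)_l/p_l=-\dot p_l/p_l$ for $l\ge2$. The dual of Proposition \ref{logc} gives $\nu_2\ge\dots\ge\nu_n$. The vector $\ell=A_0^Tp-a_1p$ satisfies $\ell\cdot X=0$, and
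\[
\ell_1=b_2p_2>0,\qquad \ell_l=(\nu_l-a_1)p_l\quad(l\ge2).
\]
So there is an index $i$ with $\ell_l>0$ for $l\le i$ and $\ell_l\le0$ for $l>i$.

By Lemma \ref{order} and \eqref{H}, there is $2\le m<n$ with $X_l>0$ for $l\le m$ and $X_l\le0$ for $l>m$. By \eqref{H},
\[
a_1-\nu_m=b_2p_2X_1+\sum_{l\ge2}(\nu_l-\nu_m)p_lX_l>0,
\]
since the first term is positive and the others are nonnegative. Hence $i<m$.

Define $W\in\R^n$ by
\[
W_n=0,\qquad W_2=1,\qquad W_{l-1}=(1+\tau_lg_l)W_l\quad(2\le l<n).
\]
We have $X_{l-1}=X_l+\tau_lv_l$. By Lemma \ref{hazard}, $X_l/W_l$ is therefore nonincreasing for $l\le m$. With $\alpha=X_i/W_i>0$, the coordinates of $X-\alpha W$ are nonnegative for $l\le i$ and nonpositive for $l>i$. So $\ell\cdot(X-\alpha W)\ge0$, that is, $\ell\cdot W\le0$. As $p_1=0$ and $W_l\le1$ for $l\ge2$,
\begin{equation}\label{upper}
p\cdot A_0W\le a_1\,p\cdot W\le a_1P_n .
\end{equation}

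{\bf Step 3: conclusion.}
Since $g_l\le1/(\tau-\theta_l)$, the sequence $W_l/(\tau-\theta_l)$, $2\le l<n$, is nondecreasing. Moreover $(A_0W)_l=g_lW_l$ for $2\le l<n$, and $(A_0W)_n=W_{n-1}/(\tau-\theta_{n-1})$. Hence
\[
(A_0W)_l\ge\frac{\theta_l+\delta}{\tau+\delta}\cdot\frac1{\tau-\theta_2}\qquad(2\le l\le n).
\]
Together with \eqref{upper} and \eqref{fifth} this yields
\[
\sum_{l\ge3}\frac{a_1}{a_l-a_1}=a_1(\tau-\theta_2)>\frac15 .
\]
But {\bf (H1)} gives $a_l-a_1>\frac56a_l$ for $l\ge3$, so the sum is less than $\frac65\cdot\frac16=\frac15$. This is a contradiction.
\end{proof}

\subsection{All half turns are equal}

\begin{proposition}\label{slide}
Assume {\bf (H0)}, and let $A,B$ be Hurwitz. If some worst-trajectory has no early gap, then
\begin{equation}\label{two}
e^{tB}e^{sA}x_0=-\mu_0x_0
\end{equation}
for some $s,t>0$, $x_0\in\Z\setminus\{0\}$ and $\mu_0>1$.
\end{proposition}

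\begin{proof}
The gaps are now $(z_j,\sigma_j)$, and $I_{j+1}=(\sigma_j,z_{j+1})$. By Lemma \ref{cone}(ii), $x_ly\ge0$ for every $l$ on each gap. Some gap is nonempty, because $B$ is Hurwitz. Let
\[
d=\min_j\ \min(z_{j+1}-z_j,\ \sigma_{j+1}-\sigma_j)>0 .
\]
We use \eqref{wedge} with $\hat x(t)=x(t+d)$ and $\hat u(t)=u(t+d)$. The forcing vanishes where $u=\hat u$. Elsewhere there are two cases.
\begin{itemize}
\item $u(t)=0$ and $\hat u(t)=1$. Then $t\in(z_j,\sigma_j)$ for some $j$, so $z_j<t+d<\sigma_{j+1}$. Hence $t+d\in I_{j+1}$ and $y\hat y>0$. Thus $h_l=k\hat yx_l\ge0$.
\item $u(t)=1$ and $\hat u(t)=0$. Then $t+d\in(z_j,\sigma_j)$ for some $j$, so $z_{j-1}<t<\sigma_j$. Hence $t\in I_j$ and $y\hat y<0$. Thus $h_l=-ky\hat x_l\ge0$.
\end{itemize}
In both cases $h_n>0$.

The function $w$ is bounded as $t\to-\infty$, and $\Psi_\gamma$ decays exponentially by \eqref{compound}. Therefore
\[
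w(t)=\int_{-\infty}^t\Psi_\gamma(t,s)\,h(s)\,ds,
\]
where $h$ has entry $h_l$ in position $(1,l)$ and zeros elsewhere. For $t>s$, the entry of $\Psi_\gamma(t,s)$ from $(1,n)$ to $(n-1,n)$ is positive, because of the couplings $(1,n)\to(2,n)\to\dots\to(n-1,n)$ in \eqref{wedge}. By periodicity, either $u=\hat u$ almost everywhere and $w\equiv0$, or
\[
w_{n-1,n}=x_{n-1}\hat y-y\hat x_{n-1}>0\qquad\text{for all }t .
\]

Suppose $d=z_{j+1}-z_j$ for some $j$. Then $y$ and $\hat y$ both vanish at $z_j$, so the first alternative holds. Thus $u$ has period $d$, and $x(z_j+d)=-\mu_0x(z_j)$ for some $\mu_0$. This number is positive, since $\dot y$ has opposite signs at consecutive zeros. It exceeds $1$, since $x$ is unbounded. The interval $(z_j,z_{j+1})$ consists of a gap followed by an arc of $B$, which gives \eqref{two}.

If instead $d=\sigma_{j+1}-\sigma_j$ for some $j$, the same argument applies to the dual trajectory. It shows that $u$ has period $d$, with one nonempty gap in each period. The $z_j$ are the left endpoints of the gaps, so we are back in the previous case.
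\end{proof}

\subsection{Proof of Theorem \ref{main}}

Hypothesis {\bf (H1)} is open in $(a_1,\dots,a_n,k)$. If $e^{tB}e^{sA}$ has a negative eigenvalue, then $s+t$ is bounded below by a positive constant. If it has an eigenvalue of modulus at least $1$, then $s,t>0$ and $s+t$ is bounded above, since $A$ and $B$ are Hurwitz. These bounds are locally uniform in the parameters. So the solvability of \eqref{two} with $\mu_0\ge1$ passes to limits within {\bf (H1)}.

Let $\lambda>0$. If $a_1<a_2$, Propositions \ref{pmp}, \ref{early} and \ref{slide} give \eqref{two} with $\mu_0>1$. If $a_1=a_2$, choose $0<\eta<\lambda$ so that the pair $(A-\eta I,B-\eta I)$ satisfies {\bf (H1)}. Decrease its first rate slightly. By {\bf (F1)} the exponent stays positive, so the previous case applies. In the limit we get \eqref{two} with $\mu_0\ge1$ for the shifted pair, and hence with $\mu_0>1$ for $(A,B)$. In both cases $\RR>1$, and repeating the two arcs gives a trajectory that tends to infinity.

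Let $\lambda=0$. Then $\RR\le1$. Apply the previous paragraph to $(A+\eta I,B+\eta I)$ and let $\eta\downarrow0$. This gives \eqref{two} with $\mu_0=1$, so $\RR=1$. The system is uniformly stable by Lemma \ref{normal} and {\bf (F2)}.

Let $\lambda<0$. Every $\mu$ in the definition of $\RR$ satisfies $\mu\le e^{\lambda(s+t)}$, with $s+t$ bounded away from zero. So $\RR<1$.

This proves statements 1--3. If $\RR<1$, no product $e^{tB}e^{sA}$ has an eigenvalue in $(-\infty,-1]$, so \eqref{det} holds. If $\RR\ge1$, some product has such an eigenvalue, and only one by Lemma \ref{dominant}. So \eqref{det} fails.\qed

\subsection{The singular case: proof of Theorem \ref{sing}}

We use \eqref{nf2} with $a_1=0$. Let $Z(t)=-(1,\dots,1)$ for $t\le0$ and $Z(t)=e^{tB}Z(0)$ for $t\ge0$. Since $\Pi X=X_1\cdot(1,\dots,1)$, we have $\operatorname{Tr}(\Pi e^{tB})=-Z_1(t)$. If this is less than $-1$ for some $t$, then $e^{sA}e^{tB}$ has an eigenvalue less than $-1$ for large $s$, and the system is unbounded.

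Assume from now on that $Z_1\le1$. Let $\varphi$ be the convolution of the densities $b_le^{-b_lt}\mathbf 1_{t>0}$, $2\le l\le n$, and put $F(t)=\int_{-\infty}^t\varphi$. Both functions are positive for $t>0$. Both are log-concave, since convolution preserves log-concavity \cite{Pre}. We have $Z_n=\varphi*Z_1$.

Choose $T>0$ such that $Z_n<0$ on $[0,T)$ and
\begin{equation}\label{T}
Z_1(T)+|Z_n(T)|/F(T)\le1 .
\end{equation}
If $Z_n$ has a zero, take the first one. It is simple, because $\dot Z_n=\varphi*\dot Z_1>0$ there. If $Z_n$ has no zero, then $Z_1$ and $Z_n$ increase to a common limit. This limit is $0$, because $\dot Z_1=-\kappa Z_n$, and any large $T$ will do.

\medskip\noindent{\bf Claim.} \emph{Let $X_1$ be a bounded function on $(-\infty,T]$ and $Y=\varphi*X_1$. Suppose that $X_1\ge-1$ on $(-\infty,0]$, that $\dot X_1=-\kappa uY$ on $[0,T]$, and that $Y(T)=0$. Then $X_1(T)\le1$.}

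\medskip\noindent{\bf Proof of the Claim.}
If $\xi$ is bounded, and absolutely continuous on $[0,T]$, then $\zeta=\varphi*\xi$ satisfies
\[
\zeta(t)=\int_{-\infty}^0\varphi(t-s)\xi(s)\,ds+F(t)\xi(0)+\int_0^TF(t-s)\dot\xi(s)\,ds .
\]
Eliminating $\xi(0)$ by means of the value at $T$, we get, for $0\le t\le T$,
\begin{equation}\label{green}
\zeta(t)=\frac{F(t)}{F(T)}\zeta(T)+\int_{-\infty}^0K_0(t,s)\xi(s)\,ds-\int_0^TK(t,s)\dot\xi(s)\,ds,
\end{equation}
where
\[
K_0=\varphi(t-s)-\frac{F(t)}{F(T)}\varphi(T-s),\qquad K=\frac{F(t)}{F(T)}F(T-s)-F(t-s).
\]
Kernels of this type are familiar in total positivity; see \cite{MM}. Here $K\ge0$, because $F(t-s)/F(t)$ is nondecreasing in $t$ for $s\ge0$. Also $K_0\ge0$, because for $s<0$ the ratio
\[
\frac{F(t)}{\varphi(t-s)}=\int_0^\infty\frac{\varphi(t-r)}{\varphi(t-s)}\,dr
\]
is nondecreasing in $t$.

Taking $\xi=-Z_1$ in \eqref{green} gives
\[
|Z_n(t)|=1-\frac{F(t)}{F(T)}+\frac{F(t)}{F(T)}|Z_n(T)|+\kappa\int_0^TK(t,s)|Z_n(s)|\,ds .
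\]
Since $\varphi(T)>0$, there is $\varepsilon>0$ such that $\kappa\int_0^TK|Z_n|\,ds\le(1-\varepsilon)|Z_n(t)|$ on $[0,T]$.

Now take $\xi=X_1-Z_1$, so that $\zeta=Y-Z_n$. Then $\xi\ge0$ for $t\le0$, and $\zeta(T)=|Z_n(T)|$. On $[0,T]$,
\[
\dot\xi\le\kappa(Y^--|Z_n|)\le\kappa\zeta^- .
\]
So \eqref{green} yields $\zeta^-(t)\le\kappa\int_0^TK\zeta^-\,ds$. The number $m=\sup_{[0,T)}\zeta^-/|Z_n|$ is finite, because $\zeta$ is Lipschitz, $\zeta(T)\ge0$, and a zero of $Z_n$ at $T$ is simple. Hence $m\le(1-\varepsilon)m$, and $m=0$.

Thus $\xi$ is nonincreasing on $[0,T]$, and $|Z_n(T)|=\zeta(T)\ge F(T)\xi(T)$. The Claim follows from \eqref{T}.

\medskip
Let $X$ be a trajectory on $[0,\infty)$. The chain $X_2,\dots,X_n$ is controllable from the input $X_1$. We can therefore extend $X_1$ to negative times, with $|X_1|\le C|X(0)|$ there, so that $Y=\varphi*X_1$ for $t\ge0$. Then
\[
M:=\sup_{t\le T}|X_1(t)|\le C'|X(0)|,
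\]
with $C'$ independent of $u$.

Suppose that $|X_1|$ reaches a value $M'>M$, for the first time at $t_1>T$. Say $X_1(t_1)=M'$. Then $Y(t_1)\le0$, and $X_1\ge-M''$ on $(-\infty,t_1]$ for some $0<M''<M'$. Set $u=0$ after $t_1$. Then $X_1$ stays equal to $M'$ and $Y\to M'$, so $Y(t_2)=0$ for some $t_2\ge t_1$. The Claim, applied to $X_1(\,\cdot+t_2-T)/M''$, gives $M'\le M''$. This is a contradiction.

Hence $|X_1|\le M$ for all times. The other coordinates are driven by $X_1$ through stable equations, so the system is uniformly stable.\qed

\end{document}
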